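\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\TV}{\operatorname{TV}}

\begin{document}

\title{On the Edgeworth expansion of a transform of the Vincze-statistic for arbitrary sample sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ferger showed that the one-sided two-sample Smirnov statistic, standardized at its maximizing point, has a Maxwell-Boltzmann limit. We expand its null-distribution uniformly over all sample sizes $n,m$, with a remainder of order $\nu^{-1}\log^4\nu$, where $\nu=nm/(n+m)$. The distance to the limit is of exact order $\nu^{-1/2}$, and we identify the constant. An explicit shift of the statistic reduces the error to $O(\nu^{-3/4})$. This exponent is sharp for every fixed ratio $n:m$, whereas for most pairs $(n,m)$ the error is $O(\nu^{-1}\log^4\nu)$.
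\end{abstract}

\noindent\textbf{Keywords:} two-sample problem, Vincze-statistic, Edgeworth expansion, ladder heights, lattice points, Maxwell-Boltzmann distribution

\noindent\textbf{MSC Classification:} 62E20, 62G10, 60G50.

\section{Introduction}

Consider independent i.i.d.\ samples $X_1,\ldots,X_n$ and $Y_1,\ldots,Y_m$ from continuous distribution functions $F$ and $G$, with empirical distribution functions $F_n$ and $G_m$. Put $N=n+m$ and write $Z_{(1)}<\cdots<Z_{(N)}$ for the ordered pooled sample. Two classical statistics for testing $H_0:F=G$ against $F\ge G$, $F\neq G$, are
\[
D_{nm}=\max_{1\le i\le N}(F_n-G_m)(Z_{(i)}),\qquad
R_{nm}=\min\{i:(F_n-G_m)(Z_{(i)})=D_{nm}\}.
\]
Their joint null-distribution was studied by Vincze \cite{Vincze}, Steck and Simmons \cite{Steck} and Gutjahr \cite{Gutjahr}. Ferger \cite{Ferger} proposed the $V$-test, which rejects for large values of
\[
V_{nm}=\sqrt{nmN}\,T_{nm},\qquad T_{nm}=\frac{D_{nm}}{\sqrt{R_{nm}(N-R_{nm})}},
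\]
where $T_{nm}=0$ if $R_{nm}=N$. We assume $H_0$ throughout and put $K_{nm}(x)=\PP(V_{nm}\le x)$. Ferger computed $K_{nm}$ when $n$ divides $m$. Building on \cite{Ferger18}, he also proved the following limit theorem. In it $K$ is the Maxwell-Boltzmann distribution function, with density $K'(x)=\sqrt{2/\pi}\,x^2e^{-x^2/2}$ on $[0,\infty)$.

\begin{proposition}[Ferger]\label{Ferger}
If $n,m\to\infty$ and $n/N$ tends to a limit in $(0,1)$, then $K_{nm}(x)\to K(x)$ for every $x$.
\end{proposition}

The proof uses the Continuous Mapping Theorem and gives no rate, and we are not aware of a rate elsewhere. To describe our results, set
\[
p=\frac nN,\qquad q=1-p,\qquad h=pq,\qquad \nu=hN=\frac{nm}{n+m},\qquad L=\log(2+\nu).
\]
Thus $\nu$ lies between $\frac12(n\wedge m)$ and $n\wedge m$. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ and $\asymp$ are \emph{absolute}. In particular they do not depend on $p$.

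Theorem \ref{main} expands $K_{nm}$ with remainder $O(L^4/\nu)$ for all $n,m\ge1$. It leads to
\begin{equation}\label{short}
K_{nm}(x)=K(x)+\frac{\pi\rho(p)}{\sqrt\nu}K'(x)+O(\nu^{-3/4})
\end{equation}
uniformly in $x$. Here $\rho(p)\in(\frac16,\frac14]$ is explicit, and $\rho(p)=(1+p)/6$ if $n$ divides $m$. No divisibility or balance condition on the sample sizes is needed for (\ref{short}). For every fixed ratio $n:m$ we also find the next term, which oscillates and is of exact order $\nu^{-3/4}$.

For the Smirnov statistic alone, expansions go back to Kemperman \cite{Kemperman} and Borovkov \cite{Borovkov}, and Hodges \cite{Hodges} noticed how strongly the error depends on the arithmetic of $(n,m)$. Correcting a Brownian approximation by moments of ladder heights is the method of Siegmund \cite{Siegmund} and Siegmund and Yuh \cite{SY}. Since $V_{nm}$ also involves the location of the maximum, we need local probabilities of random walks that stay positive. The closest work here is that of Denisov, Tarasov and Wachtel \cite{DTW} and Tarasov \cite{Tarasov}, who obtain expansions of any order for a fixed integer-valued step distribution of span one. Like them we work with weighted algebras of generating functions.

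Their theorems do not cover our situation. Our walk lives on the shifted lattices $\mathbb Z-pk$, a case which \cite{Tarasov} sets aside because oscillations appear. Moreover, its law changes with $(n,m)$ and may degenerate. We do not compute the oscillating terms of these local probabilities. We show instead that they cancel, uniformly in $p$, when the events $R_{nm}=r$ and $R_{nm}=N-r$ are taken together.

Section 2 represents $K_{nm}$ by a random walk and introduces $\rho(p)$. Section 3 contains the expansion. In Section 4 we derive the sharp rates and the corrected test. The random walk estimates are proved in the appendix. The two-sided statistic of \cite{Ferger} is not considered.

\section{Exact null-distribution and ladder heights}

Let $S_0=0,S_1,S_2,\ldots$ be a random walk whose steps equal $q$ with probability $p$ and $-p$ with probability $q$. The steps have mean $0$ and variance $h$, and $S_r$ takes values in $\LL_r=\mathbb Z-pr$. Since $pN$ is an integer, $\LL_{N-r}=-\LL_r$. Define
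\[
b_r^+(y)=\PP(S_1,\ldots,S_r>0,\ S_r=y),\qquad
b_r^-(y)=\PP(S_1,\ldots,S_r\le0,\ S_r=-y)
\]
for $y\in\LL_r$ and $y\in-\LL_r$, respectively, and let
\[
\sigma_r=\sqrt{hr(N-r)/N}.
\]
The first step is the classical splitting of a path at its maximum.

\begin{proposition}\label{exact}
For $x\ge0$ we have $K_{nm}(x)=\PP(D_{nm}=0)+\sum_{r=1}^{N-1}\Pi_r(x)$, where
\[
\Pi_r(x):=\PP(R_{nm}=r,\ 0<V_{nm}\le x)
=\frac1{\PP(S_N=0)}\sum_{y\in\LL_r,\ 0<y\le x\sigma_r}b_r^+(y)\,b_{N-r}^-(y).
\]
\end{proposition}

\begin{proof}
If $j$ of the $i$ smallest observations belong to the first sample, then $\nu(F_n-G_m)(Z_{(i)})=j-pi$. All arrangements of the two samples are equally likely, so this sequence is distributed as $(S_i)_{i\le N}$ given $S_N=0$. If $D_{nm}>0$, then $R_{nm}<N$ and $V_{nm}=\nu D_{nm}/\sigma_{R_{nm}}$. The walk attains its maximum for the first time at $r$ exactly when $S_r-S_i>0$ for $i<r$ and $S_i-S_r\le0$ for $i>r$. Reversing the first $r$ steps and using independence gives the formula.
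\end{proof}

Next let $\tau_+=\min\{k\ge1:S_k>0\}$ and $\tau_-=\min\{k\ge1:S_k\le0\}$. The ladder heights $\chi_\pm=\pm S_{\tau_\pm}$ satisfy $0<\chi_+\le q$ and $0\le\chi_-\le p$. Put
\begin{equation}\label{rho}
\mu_\pm=\EE\chi_\pm,\qquad \rho_\pm=\frac{\EE\chi_\pm^2}{2\mu_\pm},\qquad
\rho=\rho(p)=\frac{\rho_++\rho_-}2 .
\end{equation}
Since $\EE\chi_\pm^3\le\mu_\pm$,
\begin{equation}\label{taylor}
1-\EE e^{i\theta\chi_\pm}=-i\theta\mu_\pm\{1+i\rho_\pm\theta+O(\theta^2)\}.
\end{equation}

We write $\hat f(\theta)=\sum_ye^{i\theta y}f(y)$ for a function on a lattice, and $\hat f(\theta)=\int e^{i\theta y}f(y)\,dy$ for a function on $\mathbb R$. Let
\[
c_k^+(\theta)=\EE[e^{i\theta S_k};S_k>0],\qquad c_k^-(\theta)=\EE[e^{-i\theta S_k};S_k\le0].
\]
The duality lemma and the Spitzer-Baxter and Wiener-Hopf identities \cite[XII.2 and XVIII.3]{Feller} state that, for $|z|<1$,
\begin{gather}
B^\pm(z):=1+\sum_{r\ge1}z^r\,\hat b_r^\pm(\theta)
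=\exp\Big\{\sum_{k\ge1}\frac{z^k}k c_k^\pm(\theta)\Big\}
=\frac1{1-\EE[z^{\tau_\pm}e^{i\theta\chi_\pm}]},\label{SB}\\
1-\EE e^{i\theta S_1}=(1-\EE e^{i\theta\chi_+})(1-\EE e^{-i\theta\chi_-}).\label{WH}
\end{gather}

\begin{proposition}\label{rhobounds}
We have $\mu_+\mu_-=h/2$ and
\[
\frac16<\rho(p)\le\frac{1+p\wedge q}6 .
\]
The upper bound is attained if one sample size divides the other.
\end{proposition}

\begin{proof}
Note that $\EE S_1^3=h(q-p)$. Comparing the coefficients of $\theta^2$ and $\theta^3$ in (\ref{WH}) gives $\mu_+\mu_-=h/2$ and $\rho_+-\rho_-=(q-p)/3$. As $\rho_\pm\ge\mu_\pm/2$,
\[
\rho^2=\rho_+\rho_-+\frac{(q-p)^2}{36}\ge\frac h8+\frac{1-4h}{36}>\frac1{36}.
\]
From $\chi_-\le p$ we get $\rho=\rho_-+(q-p)/6\le p/2+(q-p)/6=(1+p)/6$. If $n$ divides $m$, the walk stays in $p\mathbb Z$. Then $\chi_-\in\{0,p\}$ and equality holds. The same argument with $\chi_+\le q$ gives the bound $(1+q)/6$, with equality if $m$ divides $n$.
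\end{proof}

\begin{remark}
For arbitrary $n$ and $m$ the constant can be computed from binomial probabilities. By Lemma \ref{factor} in the appendix,
\begin{equation}\label{series}
\rho(p)=\sqrt{\frac h2}+\sum_{k\ge1}\Big\{\sqrt{\frac h2}\binom{2k}k4^{-k}-\frac{\EE|S_k|}{2k}\Big\}.
\end{equation}
\end{remark}

\section{Asymptotic null-distribution}

Let $\psi(y)=y-[y]-\frac12$, where $[y]$ is the integer part. The discreteness of the statistic enters through the \emph{lattice term}
\[
\Lambda_{nm}(x)=\frac1N\sum_{r=1}^{N-1}\frac{\psi(pr+x\sigma_r)}{\sigma_r}.
\]

\begin{theorem}\label{main}
There is an absolute constant $C$ such that, for all $n,m\ge1$ and $x\ge0$,
\[
\Big|K_{nm}(x)-K(x)-K'(x)\Big\{\frac{\pi\rho(p)}{\sqrt\nu}-\Lambda_{nm}(x)\Big\}\Big|
\le C\,\frac{\log^4(2+\nu)}\nu .
\]
\end{theorem}

\begin{proof}
Let $I=\{r:hr\ge1,\ h(N-r)\ge1\}$. Comparison with integrals gives
\begin{equation}\label{sums}
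\frac1N\sum_{r=1}^{N-1}\frac1{\sigma_r}=\frac\pi{\sqrt\nu}+O\Big(\frac1\nu\Big),\qquad
\frac1N\sum_{\substack{0<r<N\\ r\notin I}}\frac1{\sigma_r}\le\frac C\nu,\qquad
\frac1N\sum_{r\in I}\frac1{\sigma_r^2}\le\frac{CL}\nu ,
\end{equation}
and $|I|/N=1+O(1/\nu)$. In particular the left side in the theorem is bounded, so we may assume $\nu\ge4$. Until the last step let $0\le x\le L$.

\emph{Step 1: input from the appendix.} Let $\varphi_t$ be the $N(0,t)$ density and put
\begin{equation}\label{defdelta}
g_t(y)=\frac yt\varphi_t(y)1_{\{y>0\}},\qquad
\delta_r^\pm(y)=\frac{\mu_\pm}h\,b_r^\pm(y)-g_{hr}(y)\quad(y\in\pm\LL_r).
\end{equation}
By Lemma \ref{local}, for $1\le t=hr\le\nu$,
\begin{equation}\label{input}
\int_{-\pi}^\pi|\hat\delta_r^\pm(\theta)|\,d\theta\le CLt^{-3/2},\qquad
\sup_{|\theta|\le\pi}\big|\hat\delta_r^+(\theta)+\hat\delta_r^-(\theta)-2\rho\,\widehat{g_t'}(\theta)\big|\le CLt^{-3/2}.
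\end{equation}
By Fourier inversion the first bound gives $|\delta_r^\pm(y)|\le CLt^{-3/2}$.

\emph{Step 2: pairing $r$ with $N-r$.} Fix $r\in I$ and write
\[
t=hr,\qquad u=h(N-r),\qquad \sigma=\sigma_r=\sqrt{tu/\nu},\qquad \xi=x\sigma,\qquad
\mathcal R=L^2(1+\xi)(tu)^{-3/2}.
\]
Note that $\sigma^2\ge\frac12$. Propositions \ref{exact} and \ref{rhobounds} give $\Pi_r(x)=2h\Sigma_r/\PP(S_N=0)$, where
\[
\Sigma_r=\sum_{y\in\LL_r,\ 0<y\le\xi}(g_t+\delta_r^+)(y)\,(g_u+\delta_{N-r}^-)(y).
\]
We multiply out $\Sigma_r+\Sigma_{N-r}$. Each sum has at most $1+\xi$ terms, so the products of two $\delta$'s contribute $O(\mathcal R)$.

The terms linear in $\delta_r^\pm$ are $\sum_\pm\sum_{y\in\pm\LL_r}\delta_r^\pm(y)f(y)$ with $f=g_u1_{(0,\xi]}$. The function $f$ is unimodal and bounded by $\xi u^{-3/2}$. Hence its total variation and its Fourier transform satisfy
\[
\TV(f)\le C\xi u^{-3/2},\qquad |\hat f(\theta)|\le C\xi u^{-3/2}\min\{\xi,|\theta|^{-1}\},\qquad
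\int_{-\pi}^\pi|\hat f|\le CL\xi u^{-3/2}.
\]
We apply Parseval's identity on each of the two lattices. By (\ref{poisson}) in the appendix, the lattice transforms of $f$ may both be replaced by $\hat f$ with error $O(\TV(f))$. Using the two bounds in (\ref{input}) in turn, we obtain
\begin{align*}
\sum_\pm\sum_{y\in\pm\LL_r}\delta_r^\pm(y)f(y)
&=\frac1{2\pi}\int_{-\pi}^\pi(\hat\delta_r^++\hat\delta_r^-)(\theta)\hat f(-\theta)\,d\theta+O(\mathcal R)\\
&=\frac{2\rho}{2\pi}\int_{-\pi}^\pi\widehat{g_t'}(\theta)\hat f(-\theta)\,d\theta+O(\mathcal R).
\end{align*}
Since $|\widehat{g_t'}(\theta)|\le\TV(g_t')/|\theta|\le Ct^{-3/2}/|\theta|$, the last integral can be extended to $\mathbb R$ at the cost $O(\mathcal R)$. By Plancherel's theorem the expression therefore equals $2\rho\int_0^\xi g_t'g_u+O(\mathcal R)$.

Exchanging $t$ and $u$, the terms linear in $\delta_{N-r}^\pm$ give $2\rho\int_0^\xi g_tg_u'+O(\mathcal R)$. The two integrands add up to $(g_tg_u)'$, so
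\begin{equation}\label{paired}
\Sigma_r+\Sigma_{N-r}=\sum_\pm\ \sum_{y\in\pm\LL_r,\ 0<y\le\xi}g_t(y)g_u(y)+2\rho\,g_t(\xi)g_u(\xi)+O(\mathcal R).
\end{equation}

\emph{Step 3: summation.} For $y\ge0$ one has
\[
2h\sqrt{2\pi\nu}\,g_t(y)g_u(y)=\frac{w(y)}N,\qquad w(y)=\frac1\sigma K'\Big(\frac y\sigma\Big).
\]
As $w(0)=0$, Euler's summation formula gives
\[
\sum_{y\in\LL_r,\ 0<y\le\xi}w(y)=K(x)-\frac{K'(x)}\sigma\psi(pr+\xi)+\int_0^\xi\psi(pr+y)w'(y)\,dy .
\]
The integral is $O(\sigma^{-2})$ by integration by parts, because $\psi$ has a bounded primitive. The same formula holds with $N-r$ in place of $r$.

Now multiply (\ref{paired}) by $h\sqrt{2\pi\nu}$ and sum over $r\in I$. The set $I$ is invariant under $r\mapsto N-r$, and $h\sqrt\nu\,\mathcal R\le CL^3/(N\sigma^2)$. Hence
\[
\sqrt{2\pi\nu}\,\PP(S_N=0)\sum_{r\in I}\Pi_r(x)
=\frac1N\sum_{r\in I}\Big\{K(x)+K'(x)\frac{\rho-\psi(pr+x\sigma_r)}{\sigma_r}+O\Big(\frac{L^3}{\sigma_r^2}\Big)\Big\}.
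\]
By Stirling's formula, $\sqrt{2\pi\nu}\,\PP(S_N=0)=1+O(1/\nu)$. With (\ref{sums}) we arrive at
\begin{equation}\label{bulk}
\PP(R_{nm}\in I,\ 0<V_{nm}\le x)=\mathcal E(x)+O(L^4/\nu),\qquad0\le x\le L,
\end{equation}
where $\mathcal E(x)=K(x)+K'(x)\{\pi\rho/\sqrt\nu-\Lambda_{nm}(x)\}$.

\emph{Step 4: the remaining mass.} For all $x\ge L$ we have $\mathcal E(x)=1+O(1/\nu)$. So (\ref{bulk}) at $x=L$ shows that the complement of $\{R_{nm}\in I,\ 0<V_{nm}\le L\}$ has probability $O(L^4/\nu)$. Consequently $K_{nm}(x)=\mathcal E(x\wedge L)+O(L^4/\nu)=\mathcal E(x)+O(L^4/\nu)$ for every $x\ge0$.
\end{proof}

\begin{remark}
Every arrangement of the two samples has a cyclic shift for which $D_{nm}=0$. Thus at $x=0$ the left side in Theorem \ref{main} is at least $1/N$. For samples of comparable size, only the logarithmic factor in the bound could be improved.
\end{remark}

\section{Sharp rates and a corrected test}

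Estimating $\Lambda_{nm}$ is a weighted lattice point problem for a thin ellipse. Let $\langle y\rangle$ be the distance from $y$ to $\mathbb Z$, and put
\begin{gather*}
E_{nm}(x)=K_{nm}(x)-K(x)-\frac{\pi\rho(p)}{\sqrt\nu}K'(x),\\
\Theta_{nm}=\sum_{1\le l\le\sqrt\nu}\frac1l\sqrt{\frac h{\langle lp\rangle}}\in[0,\infty],\qquad
\Omega(w)=\sum_{l\ge1}\frac{\sin(2\pi lw-\pi/4)}{l^{3/2}}.
\end{gather*}

\begin{theorem}\label{rates}
\begin{itemize}
\item[(a)] For all $n,m\ge1$, $\ \sup_{x\ge0}|E_{nm}(x)|\le C\nu^{-3/4}$.
\item[(b)] For all $n,m\ge1$, $\ \sup_{x\ge0}|E_{nm}(x)|\le C(L^4+L\,\Theta_{nm})/\nu$. This bound is $O(L^4/\nu)$ if $m\ge2n^{3/2}$. For each $N$ it is also $O(L^4/\nu)$ for all but $O(N/\log N)$ of the pairs with $n+m=N$.
\item[(c)] Fix $x>0$ and $p=n_0/N_0$ in lowest terms, and let $N\to\infty$ through the multiples of $N_0$. Then
\[
E_{nm}(x)=\frac{\sqrt2\,K'(x)}{\pi N_0^{3/2}\sqrt x}\;\Omega\Big(\frac{N_0x\sqrt\nu}2\Big)\,\nu^{-3/4}+O(L^4/\nu),
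\]
with a constant depending on $x$ and $N_0$. In particular
\[
\liminf\nu^{3/4}E_{nm}(x)<0<\limsup\nu^{3/4}E_{nm}(x).
\]
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem \ref{main}, $E_{nm}(x)=-K'(x)\Lambda_{nm}(x)+O(L^4/\nu)$, and we may assume $x>0$.

We use three standard estimates for a real function $f$ on an interval $J$ of length at most $M$, where $M\ge1$. Write $W_l=|\sum_{r\in J}e^{2\pi ilf(r)}|$.
\begin{itemize}
\item For $H\ge1$, $\ |\sum_{r\in J}\psi(f(r))|\le CM/H+C\sum_{1\le l\le H}W_l/l$ (Erd\H os-Tur\'an and Koksma \cite[Chapter 2]{KN}).
\item If $|lf''|\asymp\lambda$ on $J$, then $W_l\le C(M\lambda^{1/2}+\lambda^{-1/2})$ (van der Corput \cite[Theorem 2.2]{GK}).
\item If $f'$ is monotone and $\langle lf'\rangle\ge\lambda>0$ on $J$, then $W_l\le C/\lambda$ (Kusmin-Landau \cite[Theorem 2.1]{GK}).
\end{itemize}

\emph{Parts (a) and (b).} By (\ref{sums}), the indices outside $I$ contribute $O(1/\nu)$ to $\Lambda_{nm}$. Split $I$ at $N/2$, and then into blocks on which $M\le r\wedge(N-r)<2M$. Here $t=hM$ runs through the numbers $1,2,4,\ldots$ below $\nu$, so there are $O(L)$ blocks.

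On a block, $\sigma_r$ is monotone and $t/2\le\sigma_r^2\le2t$. For real $r$ we have $|\sigma_r'|\le h/(2\sigma_r)$ and $\sigma_r''=-h^2/(4\sigma_r^3)$. With $\xi=x\sqrt t$, the function $f(r)=pr+x\sigma_r$ therefore satisfies
\[
|f'-p|\le\xi/M,\qquad -f''\asymp\xi/M^2 .
\]
On every subinterval of the block it follows that
\[
W_l\le C\sqrt{l\xi}+C\min\Big\{\frac M{\sqrt{l\xi}},\sqrt{\frac M{\langle lp\rangle}}\Big\}.
\]
Indeed, the bound with the first entry of the minimum is van der Corput's. It implies the bound with the second entry if $\langle lp\rangle\le2l\xi/M$. Otherwise $\langle lf'\rangle\ge\langle lp\rangle/2$, and then $W_l\le C\min\{M,1/\langle lp\rangle\}\le C\sqrt{M/\langle lp\rangle}$.

Take $H=\sqrt t$ and remove the weight $1/\sigma_r$ by partial summation. Since $M/N=t/\nu$, the block contributes to $|\Lambda_{nm}(x)|$ at most
\[
\frac C{N\sqrt t}\Big(\frac M{\sqrt t}+\sqrt{xt}+\min\Big\{\frac M{\sqrt\xi},\sqrt{\frac Mh}\,\Theta_{nm}\Big\}\Big)
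\le\frac C\nu\Big(1+\sqrt x+\min\Big\{\frac{t^{1/4}}{\sqrt x},\Theta_{nm}\Big\}\Big).
\]
The function $K'(x)(1+x^{1/2}+x^{-1/2})$ is bounded. Summing over the blocks proves (a) and the inequality in (b).

If $m\ge2n^{3/2}$, then $p\sqrt\nu\le\frac12$. Hence $\langle lp\rangle=lp\ge lh$ for $l\le\sqrt\nu$, and $\Theta_{nm}\le C$.

Now fix $N$. Discard the $n$ with $n\wedge m\le\sqrt N$, and those for which the reduced denominator of $n/N$ is at most $\sqrt N$. As $N$ has $O(N^{1/4})$ divisors, this removes $O(N^{3/4})$ values. For the remaining $n$ we have $\log N\le CL$, and $\langle ln/N\rangle\ne0$ for $l\le\sqrt N$. As $n$ runs through the residues modulo $N$, the number $ln/N$ is uniformly distributed on a finite subgroup of $\mathbb R/\mathbb Z$. So the sum of $\langle ln/N\rangle^{-1/2}$ over the remaining $n$ is at most $CN$, and the sum of $\Theta_{nm}$ over them is at most $CN\log N$. By Markov's inequality, $\Theta_{nm}\le\log^2N\le CL^2$ with $O(N/\log N)$ exceptions.

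\emph{Part (c).} Here constants may depend on $x$ and $N_0$. For each residue $j$ modulo $N_0$, the function $v\mapsto\psi(pj+x\sigma_v)/\sigma_v$ is bounded on $[1,N-1]$ and has total variation $O(L)$ there. This is because $\sigma_v$ rises monotonically from order $1$ to $\sqrt\nu/2$ and then falls back. The sum of this function over the integers $r\equiv j$ is therefore $N_0^{-1}$ times its integral over $(0,N)$, up to $O(L)$.

Use the identity $\sum_{j=1}^{N_0}\psi(pj+y)=\psi(N_0y)$ and substitute $v=N(1-\cos\alpha)/2$. With $w=N_0x\sqrt\nu/2$ this gives
\[
\Lambda_{nm}(x)=\frac1{N_0\sqrt\nu}\int_0^\pi\psi(w\sin\alpha)\,d\alpha+O(L/\nu).
\]
Off the integers, $\psi(y)=-\sum_{l\ge1}\sin(2\pi ly)/(\pi l)$ with bounded partial sums. By stationary phase,
\[
\int_0^\pi\sin(a\sin\alpha)\,d\alpha=\sqrt{2\pi/a}\,\sin(a-\pi/4)+O(1/a),\qquad a\ge1.
\]
Termwise integration yields $\int_0^\pi\psi(w\sin\alpha)\,d\alpha=-\Omega(w)/(\pi\sqrt w)+O(1/w)$, which proves the expansion.

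Finally, $w\to\infty$ with increments tending to zero, so every point of $\mathbb R/\mathbb Z$ is a limit point of $w$. The function $\Omega$ is continuous, $1$-periodic, of mean zero and not identically zero. Hence it takes both signs.
\end{proof}

\begin{corollary}\label{cor}
For all $n,m\ge1$,
\begin{gather}
\sup_x|K_{nm}(x)-K(x)|=\frac{2\sqrt{2\pi}}e\,\frac{\rho(p)}{\sqrt\nu}+O(\nu^{-3/4}),\label{BE}\\
\sup_x\Big|\PP\Big(V_{nm}+\frac{\pi\rho(p)}{\sqrt\nu}\le x\Big)-K(x)\Big|\le C\nu^{-3/4}.\label{corrected}
\end{gather}
For every fixed ratio $n:m$ the exponent in (\ref{corrected}) is best possible. In the two cases named in Theorem \ref{rates}(b), the left side of (\ref{corrected}) is $O(L^4/\nu)$.
\end{corollary}

\begin{proof}
The maximum of $K'$ is $K'(\sqrt2)=(2/e)\sqrt{2/\pi}$, so Theorem \ref{rates}(a) gives (\ref{BE}). Since $K''$ is bounded on $\mathbb R$, Taylor's formula shows that the left side of (\ref{corrected}) equals $\sup_{x\ge0}|E_{nm}(x)|+O(1/\nu)$. The other assertions now follow from Theorem \ref{rates}.
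\end{proof}

By Proposition \ref{rhobounds}, the coefficient of $\nu^{-1/2}$ in (\ref{BE}) always lies between $0.30$ and $0.47$. So Proposition \ref{Ferger} holds whenever $n\wedge m\to\infty$, with exact rate $(n\wedge m)^{-1/2}$.

For testing, let $K(c_\alpha)=1-\alpha$ with $\alpha\in(0,1)$. The test that rejects if $V_{nm}>c_\alpha$ has size
\[
\alpha-\pi\rho(p)K'(c_\alpha)\,\nu^{-1/2}+O(\nu^{-3/4}),
\]
and so it is conservative for large $\nu$. With the critical value $c_\alpha-\pi\rho(p)/\sqrt\nu$ the size is $\alpha+O(\nu^{-3/4})$.

\begin{remark}
Fix $n$ and let $m\to\infty$. Almost surely $F_n-F$ has a unique maximizing point $\tau_n$, which is one of the $X_i$. By the Glivenko-Cantelli Theorem, $V_{nm}$ converges a.s.\ to the one-sample statistic
\[
V_n=\frac{\sqrt n\,(F_n-F)(\tau_n)}{\sqrt{F(\tau_n)(1-F(\tau_n))}}
\]
of \cite{Ferger23}. Also $\nu\to n$ and $\rho(p)\to\frac16$. Thus Theorem \ref{rates}(b) sharpens Theorem 2.2 of \cite{Ferger23} to
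\[
\PP(V_n\le x)=K(x)+\frac{\pi K'(x)}{6\sqrt n}+O\Big(\frac{\log^4(2+n)}n\Big)
\]
uniformly in $x$. We have not made the constants in the remainders numerical, and they matter in small samples. In Table 1 of \cite{Ferger23} the exact $5\%$ critical values lie below the asymptotic one for $n\ge500$, as the expansion predicts, but above it for $n\le100$.
\end{remark}

\section{Appendix}

The aim of this appendix is Lemma \ref{local}, which gives (\ref{input}). We compare $S_k$ with a walk whose Wiener-Hopf factor is explicit (Lemmas \ref{compare} and \ref{factor}) and then extract coefficients (Lemma \ref{coeff}). Throughout, $|\theta|\le\pi$ and
\[
\omega(t)=\min\{t^{-1/2},t^{-3/2}\},\qquad\text{so that}\qquad\sum_{k\ge1}h\,\omega(hk)\le4 .
\]

For integrable $f$ on $\mathbb R$ and any real $a$,
\begin{equation}\label{poisson}
\Big|\sum_{y\in\mathbb Z+a}e^{i\theta y}f(y)-\hat f(\theta)\Big|\le
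\begin{cases}C\,\TV(f),\\ C\,\TV(f')&\text{if $f$ is absolutely continuous.}\end{cases}
\end{equation}
Indeed, $f$ is integrated here against a measure with primitive $\sum_{l\ne0}e^{i\theta y+2\pi il(y-a)}/(i(\theta+2\pi l))$. This function is bounded and has a bounded primitive, uniformly in $\theta$ and $a$. One or two integrations by parts give (\ref{poisson}).

Let $\Gamma_k$ be a sum of $k$ independent standard exponential variables. Let $\tilde S_k$ have the density $\EE\varphi_{h\Gamma_k}(y)$, which is that of a sum of $k$ independent Laplace variables with variance $h$. Put $\varepsilon=1$ if $p\le\frac12$ and $\varepsilon=-1$ otherwise, and define
\[
\tilde c_k(\theta)=\EE[e^{i\theta\tilde S_k};\tilde S_k>0],\qquad
d_k^\pm(\theta)=c_k^\pm(\theta)-\tilde c_k(\theta)\pm\frac\varepsilon2(1+h)^{-k}.
\]
The last summand keeps the estimates uniform when $p$ is close to $0$ or $1$.

\begin{lemma}\label{compare}
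For $k\ge1$ and $t=hk$,
\[
|d_k^\pm(\theta)|\le Ct\,\omega(t),\qquad |d_k^+(\theta)+d_k^-(\theta)|\le C|\theta|\,t\,\omega(t).
\]
\end{lemma}

\begin{proof}
Observe that
\begin{equation}\label{even}
d_k^+(\theta)+d_k^-(\theta)=\EE e^{i\theta|S_k|}-\EE e^{i\theta|\tilde S_k|}.
\end{equation}

Let first $t\le64$. Both $\EE|S_k|$ and $\EE|\tilde S_k|$ are at most $\sqrt t$. This gives the second bound, and also $|d_k^\pm(\theta)-d_k^\pm(0)|\le C\sqrt t$. If $p\le\frac12$, then $\PP(S_k>0)\le kp\le2t$. Otherwise $\PP(S_k\le0)\le kq\le2t$. As $1-t\le(1+h)^{-k}\le1$, in both cases $|d_k^\pm(0)|\le Ct$.

Now let $t>64$. Write $v=y/\sqrt t$ and
\[
\eta_t(y)=\frac{q-p}{6\sqrt t}(v^3-3v)\varphi_t(y),
\]
which is an odd function. Since $kp\ge t$ and $kq\ge t$, Stirling's formula gives, uniformly in $p$,
\[
\PP(S_k=y)=\varphi_t(y)+\eta_t(y)+O\big(t^{-1}(1+v^6)\varphi_t(y)\big),\qquad y\in\LL_k,\ |v|\le t^{1/6}.
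\]
For larger $|v|$ we use Bernstein's inequality $\PP(|S_k|\ge y)\le2\exp\{-y^2/(2t+2y/3)\}$, $y>0$. Together they yield
\begin{equation}\label{binom}
\sum_{y\in\LL_k}(1+|v|)\,\big|\PP(S_k=y)-\varphi_t(y)-\eta_t(y)\big|\le C/t .
\end{equation}
Further, for all $a>0$,
\[
\int(1+|v|)\,\big|\varphi_a(v)-\varphi_1(v)-\tfrac12(a-1)\varphi_1''(v)\big|\,dv\le C(a-1)^2 .
\]
For $a\in[\frac12,2]$ this is Taylor's formula, and for other $a$ the left side is at most $C(1+a)$. Insert $a=\Gamma_k/k$, which has mean $1$ and variance $1/k\le1/t$. After rescaling we get, for every $k\ge1$,
\begin{equation}\label{laplace}
\int(1+|v|)\,\big|\EE\varphi_{h\Gamma_k}(y)-\varphi_t(y)\big|\,dy\le C/t .
\end{equation}

By (\ref{binom}), (\ref{laplace}) and the first case of (\ref{poisson}), each of $c_k^+$, $c_k^-$ and $\tilde c_k$ equals $\int_0^\infty e^{i\theta y}\varphi_t(y)\,dy+O(t^{-1/2})$. Since $(1+h)^{-k}\le1/t$, the first bound follows.

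For the second bound put $f_\pm(y)=y(\varphi_t(y)\pm\eta_t(y))1_{\{y>0\}}$. These functions are absolutely continuous, with $\TV(f_\pm')\le Ct^{-1/2}$. By (\ref{binom}) and the second case of (\ref{poisson}),
\[
\EE\big[|S_k|e^{i\theta|S_k|}\big]=\sum_\pm\sum_{y\in\pm\LL_k}e^{i\theta y}f_\pm(y)+O(t^{-1/2})
=2\int_0^\infty ye^{i\theta y}\varphi_t(y)\,dy+O(t^{-1/2}).
\]
By (\ref{laplace}), the last expression also equals $\EE[|\tilde S_k|e^{i\theta|\tilde S_k|}]+O(t^{-1/2})$. So the function (\ref{even}), which vanishes at $\theta=0$, has derivative $O(t^{-1/2})$.
\end{proof}

With $s=(1-z)/h$ and principal square roots, define
\[
U(z)=\frac1{\sqrt{2s}-i\theta},\qquad U^\pm(z)=(1+s)^{\pm\varepsilon/2}\,U(z),\qquad
\Delta^\pm(z)=\sum_{k\ge1}\frac{z^k-1}k\,d_k^\pm(\theta).
\]
We write $[z^r]$ for the coefficient of $z^r$.

\begin{lemma}\label{factor}
There are functions $\kappa^\pm(\theta)=1-i\rho_\pm\theta+O(\theta^2)$ such that
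\[
\mu_\pm B^\pm(z)=\kappa^\pm(\theta)\,U^\pm(z)\,e^{\Delta^\pm(z)},\qquad|z|<1 .
\]
Moreover, (\ref{series}) holds.
\end{lemma}

\begin{proof}
The Brownian first passage formula $\int_0^\infty e^{-sa}g_a(y)\,da=e^{-y\sqrt{2s}}$, $y>0$, gives $U(z)=\int_0^\infty e^{-a(1-z)/h}\hat g_a(\theta)\,da$. Expanding $e^{az/h}$, we find
\begin{equation}\label{Ucoeff}
[z^k]U=\frac1k\int_0^\infty ye^{i\theta y}\,\EE\varphi_{h\Gamma_k}(y)\,dy=\frac{\tilde c_k'(\theta)}{ik},\qquad k\ge1 .
\end{equation}
Hence $\exp\{\sum_kz^k\tilde c_k/k\}$ and $U(z)/U(0)$ have the same logarithmic derivative in $\theta$, namely $i(U(z)-U(0))$. At $\theta=0$ both equal $(1-z)^{-1/2}$, so they coincide. Also
\[
\exp\Big\{-\sum_{k\ge1}\frac{z^k}{k(1+h)^k}\Big\}=\frac{h(1+s)}{1+h}.
\]
Inserting the definition of $d_k^\pm$ into (\ref{SB}) now gives $B^\pm=A_\pm\kappa^\pm U^\pm e^{\Delta^\pm}$. Here $A_\pm>0$ depends only on $p$, and
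\begin{equation}\label{kappa}
\kappa^\pm(\theta)=\big(1-i\theta\sqrt{h/2}\big)\exp\Big\{\sum_{k\ge1}\frac{d_k^\pm(\theta)-d_k^\pm(0)}k\Big\}.
\end{equation}
By Lemma \ref{compare}, $\kappa^\pm$ is continuous and $|\kappa^\pm|\le C$. Clearly $\kappa^\pm(0)=1$.

For $\theta\ne0$ let $z\uparrow1$. Then $U^\pm\to i/\theta$ and $\Delta^\pm\to0$. The last expression in (\ref{SB}), together with (\ref{taylor}), yields
\[
A_\pm\mu_\pm\,\kappa^\pm(\theta)\{1+i\rho_\pm\theta+O(\theta^2)\}=1 .
\]
Letting $\theta\to0$ shows that $A_\pm\mu_\pm=1$. Since $|\kappa^\pm|\le C$ and $\rho_\pm\le\frac12$, the same relation gives first $\kappa^\pm=1+O(|\theta|)$ and then the stated expansion.

Finally, differentiate $\kappa^+\kappa^-$ at $0$ by means of (\ref{kappa}) and (\ref{even}). The second bound of Lemma \ref{compare} dominates the difference quotients, so this may be done termwise. We obtain
\[
2\rho=2\sqrt{h/2}+\sum_{k\ge1}\frac{\EE|\tilde S_k|-\EE|S_k|}k .
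\]
At $\theta=0$, (\ref{Ucoeff}) reads $\EE|\tilde S_k|/(2k)=\sqrt{h/2}\binom{2k}k4^{-k}$. This proves (\ref{series}).
\end{proof}

For a power series $P=\sum_{k\ge0}P_kz^k$ put
\[
\|P\|=|P_0|+\sup_{k\ge1}\frac{|P_k|}{h\,\omega(hk)}.
\]
Since $\omega(t/2)\le C\omega(t)$, splitting a convolution in the middle shows that $\|PQ\|\le C\|P\|\|Q\|$. By Lemma \ref{compare},
\begin{equation}\label{Delta}
\|\Delta^\pm\|\le C,\qquad\|\Delta^++\Delta^-\|\le C|\theta|,\qquad\Delta^\pm(1)=0 .
\end{equation}
The factor $|\theta|$ in the middle is the source of the cancellation.

\begin{lemma}\label{coeff}
Let $U^*\in\{U,U^+,U^-\}$. Then $\|U^*-U\|\le C$. If $t=hr\ge1$, and $P,Q$ have finite norm and satisfy $P(1)=Q(1)=0$, then
\begin{align}
|[z^r]U^*|&\le Ch\,t^{-1/2}(1+\theta^2t)^{-1},\label{c0}\\
|[z^r]U^*P|&\le Ch\,t^{-1}(1+|\theta|\sqrt t)^{-1}\|P\|,\label{c1}\\
|[z^r]U^*PQ|&\le Ch\,t^{-3/2}\log(2+t)\,\|P\|\|Q\|.\label{c2}
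\end{align}
\end{lemma}

\begin{proof}
We start with a transfer estimate in the manner of Flajolet and Odlyzko \cite{FO}. Let $f$ be analytic off $(-\infty,0]$. Suppose that $|f(s)|\le|s|^\gamma$ in the sector $|\arg s|\le3\pi/4$, where $\gamma\in\{-\frac12,\frac12,\frac32,\frac52\}$. Then
\begin{equation}\label{transfer}
|[z^r]f((1-z)/h)|\le Ch\,(hr)^{-1-\gamma}\qquad\text{for all integers }r\ge1,\ r>\gamma .
\end{equation}
To see this, move the contour in Cauchy's formula to the arc $|1-z|=1/(2r)$, $|\arg(1-z)|\le3\pi/4$, continued by the two rays $\arg(1-z)=\pm3\pi/4$. On the arc $|z|^{-r-1}\le4$, and on the rays $|z|\ge1+|1-z|/\sqrt2$. Since $\int_0^\infty w^\gamma(1+w/\sqrt2)^{-r-1}dw\le Cr^{-1-\gamma}$, (\ref{transfer}) follows.

In the sector we have $|\sqrt{2s}-i\theta|\asymp|s|^{1/2}+|\theta|$ and $|1+s|\asymp1+|s|$. Let $a_\infty\in\{0,2^{-1/2}\}$ be the limit of $U^*$ as $s\to\infty$. Then
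\[
|U^*-a_\infty|\le C|s|^{-1/2},\qquad|U^*-U|\le C|s|^{1/2},\qquad|U^*-i/\theta|\le C|s|^{1/2}/\theta^2\quad(\theta\ne0).
\]
Write $a_r=[z^r]U^*$, with $a_r=0$ for $r<0$, and $\nabla a_r=a_r-a_{r-1}$. The first bound at $s=1/h$ gives $|a_0|\le C$. The first two bounds and (\ref{transfer}) give $\|U^*-U\|\le C$. For $r>j$ and any constant $c$ we have $\nabla^ja_r=h^j[z^r]s^j(U^*-c)$. So the first and third bounds give
\begin{equation}\label{diff}
|\nabla^ja_r|\le Cr^{-j}\,h\,(hr)^{-1/2}(1+\theta^2hr)^{-1},\qquad j=0,1,2,\quad r>j .
\end{equation}
This contains (\ref{c0}).

From now on let $t=hr\ge1$, so that $r\ge4$. Assume $\|P\|=\|Q\|=1$ and write $w_k=h\,\omega(hk)$. We shall use
\begin{equation}\label{aux}
\sum_{k\le r}w_k\frac kr+\sum_{k>r/4}w_k\le\frac C{\sqrt t},\qquad
\max_{k>r/4}w_k\le\frac{Ch}{t^{3/2}},\qquad
\sum_{j\le r}|a_j|\le\frac{C\sqrt t}{1+|\theta|\sqrt t},
\end{equation}
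where the last bound comes from (\ref{diff}).

Since $P=\sum_{k\ge1}P_k(z^k-1)$, (\ref{c1}) follows from
\begin{equation}\label{abs}
\sum_{k\ge1}w_k|a_{r-k}-a_r|\le Ch\,t^{-1}(1+|\theta|\sqrt t)^{-1}.
\end{equation}
To prove (\ref{abs}), note that for $k\le r/2$ the bound (\ref{diff}) gives $|a_{r-k}-a_r|\le C(k/r)ht^{-1/2}(1+\theta^2t)^{-1}$. The terms with $k>r/2$ contribute at most $Cht^{-3/2}\sum_{j\le r}|a_j|+Ct^{-1/2}|a_r|$. Now apply (\ref{aux}) and (\ref{c0}).

In the same way,
\[
|[z^r]U^*PQ|\le2\sum_{1\le l\le k}w_kw_l\,|a_{r-k-l}-a_{r-k}-a_{r-l}+a_r| .
\]
For $k\le r/4$ the double difference is at most $C(k/r)(l/r)ht^{-1/2}$ by (\ref{diff}), so these terms contribute $O(ht^{-3/2})$. For $k>r/4$ we bound it by $|a_{r-l}-a_r|+|a_{r-k-l}-a_{r-k}|$. By (\ref{aux}) and (\ref{abs}), the first summand contributes $O(ht^{-3/2})$. The second contributes at most
\[
Ch\,t^{-3/2}\sum_{l\ge1}w_l\sum_{j\le r}|a_j-a_{j-l}| .
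\]
The inner sum is at most $C\sqrt t$ by (\ref{aux}). By (\ref{diff}) it is also at most
\[
2\sum_{j\le2l}|a_j|+C\sum_{j>2l}\frac lj\,h\,(hj)^{-1/2}\le C(1+\sqrt{hl}).
\]
Since $\sum_lw_l(1+\sqrt{hl\wedge t})\le C\log(2+t)$, (\ref{c2}) follows.
\end{proof}

\begin{lemma}\label{local}
Let $t=hr\ge1$ and let $\delta_r^\pm$ be given by (\ref{defdelta}). Then
\[
\int_{-\pi}^\pi|\hat\delta_r^\pm(\theta)|\,d\theta
+\sup_{|\theta|\le\pi}\big|\hat\delta_r^+(\theta)+\hat\delta_r^-(\theta)-2\rho\,\widehat{g_t'}(\theta)\big|
\le Ct^{-3/2}\log(2+t).
\]
\end{lemma}

\begin{proof}
We write $\approx$ for equality up to $O(t^{-3/2}\log(2+t))$, uniformly in $\theta$. Since $\TV(g_t')\le Ct^{-3/2}$, (\ref{poisson}) and Lemma \ref{factor} give
\[
\hat\delta_r^\pm\approx h^{-1}\kappa^\pm\,[z^r]U^\pm e^{\Delta^\pm}-\hat g_t .
\]
Put $Q^\pm=\sum_{j\ge1}(\Delta^\pm)^j/(j+1)!$. By (\ref{Delta}), $\|Q^\pm\|\le C$ and $Q^\pm(1)=0$. We decompose
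\[
U^\pm e^{\Delta^\pm}=U+U\Delta^\pm+(U^\pm-U)(1+\Delta^\pm)+U^\pm\Delta^\pm Q^\pm .
\]
The third summand has bounded norm, and the fourth is covered by (\ref{c2}). So both are negligible. By (\ref{c0}) we may replace $\kappa^\pm$ by $1-i\rho_\pm\theta$ in front of the first summand. By (\ref{c1}) we may replace it by $1$ in front of the second.

Moreover, $h^{-1}[z^r]U\approx\hat g_t$ by (\ref{Ucoeff}) and (\ref{laplace}), and $-i\theta\hat g_t=\widehat{g_t'}$. Altogether,
\begin{equation}\label{final}
\hat\delta_r^\pm\approx\rho_\pm\,\widehat{g_t'}+h^{-1}[z^r]U\Delta^\pm .
\end{equation}
Both terms on the right are $O(t^{-1}(1+|\theta|\sqrt t)^{-1})$. For the first this follows from $\int|g_t'|\le C/t$ and $\TV(g_t')\le Ct^{-3/2}$, and for the second from (\ref{c1}). Integration over $\theta$ bounds the integral in the lemma.

To bound the supremum, add the two relations (\ref{final}). We have $\rho_++\rho_-=2\rho$, and by (\ref{Delta}) and (\ref{c1})
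\[
h^{-1}\big|[z^r]U(\Delta^++\Delta^-)\big|\le\frac{C|\theta|}{t(1+|\theta|\sqrt t)}\le Ct^{-3/2}.\qedhere
\]
\end{proof}

\end{document}
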